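# SLACK OR A CERTIFICATE: THE PRICE OF SLATER-FREE LEARNING IN CMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent methods for Constrained Markov Decision Processes (CMDPs) avoid Slater's condition, but they are tuned with a *certificate*: a numerical bound on the regret of the unconstrained optimizer that they call. We show that this exchange is forced, and we compute its price. Suppose that the optimizer's regret $B$ is unknown and that we require regret $R(B)$ on all instances with slack $\rho\ge0$. Even when the optimizer is in fact good, the least possible violation over $T$ episodes is

$$\int_0^\infty \log^+\frac{\min\{T,\,b/\rho\}}{R(b)}\,db,$$

up to universal constant factors in regret and violation and an additive $\widetilde O(\sqrt T)$. Our algorithm, Tiered Optimizers on a Lagrangian Ladder (TOLL), attains this bound with bandit feedback and adversarial constraints. Given neither $B$ nor $\rho$, it has $\widetilde O(B)$ violation and $\widetilde O(B/\rho)$ regret, and the factor $1/\rho$ is necessary. Given a certificate, it yields Slater-free policy optimization with $\widetilde O(\sqrt T)$ regret and weak violation. The obstruction extends beyond reductions. With finitely many actions, one learner is consistent on all strictly feasible CMDPs, but a learner consistent on all feasible CMDPs exists if and only if the state space is countable.

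## 1 INTRODUCTION

In an online CMDP (Altman, 1999), a learner plays $T$ episodes and tries to keep both its *regret* and its constraint *violation* small. Primal-dual methods do so by passing a penalized loss to an optimizer for unconstrained problems. Their classical analysis assumes Slater's condition, namely that some policy meets the constraint with slack $\rho>0$. The resulting bounds grow with $1/\rho$ (Yu et al., 2017; Stradi et al., 2025a). Without slack, the rate $T^{3/4}$ has recurred since Mahdavi et al. (2012).

Recent work reaches $\widetilde O(\sqrt T)$ with no slack (Sinha & Vaze, 2024; Stradi et al., 2025b; Yu et al., 2026a;b; Aggarwal, 2026), which suggests that Slater's condition was an artifact. However, each of these methods is tuned with a proven bound on its own learning error.

Anonymous (2026), our starting point, shows how much rests on that bound. Their Policy Optimization (PO) method FIRE computes its penalty from an explicit regret certificate for `PO-DB` (Luo et al., 2021). In their experiments, the certified penalty is too small to have an effect, while a larger, uncertified one causes a cycle of restarts. Their General ICE needs no certificate, and its rate is $T^{3/4}$. For most optimizers used with function approximation, no certificate is known at all.

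**Our Contributions:** We ask: *"Can a constrained learner be as good as its optimizer actually is, without being told how good that is?"* We determine the whole tradeoff.

- For every regret requirement $R(\cdot)$ and every slack, the optimal violation is the integral $\Lambda_\rho(R)$ in the abstract (Theorems 4.1 and 4.3). In particular, $T^{3/4}$ is optimal among Slater-free methods whose regret bound is proportional to $B$.
- Slack can replace a certificate. TOLL adapts to unknown $B$ and unknown $\rho$ together, assuming only ordinary regret of its optimizer (Theorem 5.1). Its dependence on $1/\rho$ cannot be removed.
- With a certificate, TOLL gives projection-free PO with $\widetilde O(\sqrt T)$ regret and weak violation under adversarial constraints and bandit feedback. Anonymous (2026) needed a Prefix Non-negative Regret (PNR) assumption for this rate and left its removal open.
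- On uncountable state spaces, no algorithm of any kind can drop Slater's condition and remain consistent. On countable ones it can, because a certificate can be learned (Theorem 5.2).

**Table 1:** Guarantees up to logarithms. Here $B\ge\sqrt T$ is the optimizer's actual regret and $\bar B\ge B$ is a certificate. Violation is weak unless marked.

| Method | Requires | Regret | Violation |
|---|---|---|---|
| FIRE | $\bar B$, stochastic regime | $\bar B$ | $\bar B$ + estimation error (strong) |
| Conditional ICE | $\bar B$, PNR | $\bar B$ | $\bar B$ |
| General ICE | nothing | $T^{1/4}B$ | $T^{3/4}+B$ |
| **TOLL** | $\bar B$ | $\bar B$ | $\bar B$ |
| **TOLL** | nothing | $B/\rho$ | $B$ |
| **TOLL** | a target $R$ and $\rho\ge0$ | $R(B)$ | $\Lambda_\rho(R)+B$ |
| **Lower bound** | any method | $R(B)$ | $\Lambda_\rho(192R)-\widetilde O(\sqrt T)$ |

Appendix A discusses more related work. Appendices B–D contain the proofs.

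## 2 PROBLEM SETTING

We take $T\ge16$. We write $\log$ for the base-2 logarithm, $[z]^+=\max\{0,z\}$ and $\log^+z=[\log z]^+$, and we set $b/0=\infty$.

### 2.1 Stochastic and Adversarial Regimes

We consider episodic CMDPs with horizon $H$, unknown transitions and bandit feedback. Per-step losses lie in $[0,1]$ and costs in $[-1,1]$. After division by $H$, episode $t$ has a realized loss $L_t\in[0,1]$ and cost $G_t\in[-1,1]$. Their expectations under a policy $\pi$ are $\ell_t(\pi)$ and $c_t(\pi)$. In the *stochastic* regime, the loss and cost vectors are i.i.d. across episodes. In the *adversarial* regime, they form an arbitrary sequence fixed in advance.

An instance *has slack* $\rho\in[0,1]$ if some policy $\pi^\circ$ satisfies $c_t(\pi^\circ)\le-\rho$ for all $t$. Slack $0$ means feasibility, which we always assume. Let $\pi^\star$ minimize the total loss among the policies that are feasible in every episode. The regret, weak violation and strong violation are

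$$\mathfrak R_T=\mathbb E\sum_{t}\big(\ell_t(\pi_t)-\ell_t(\pi^\star)\big),\qquad \mathfrak V_T=\mathbb E\Big[\sum_t c_t(\pi_t)\Big]^+,\qquad \mathfrak V^+_T=\mathbb E\sum_t[c_t(\pi_t)]^+ .$$

### 2.2 Optimizers, Wrappers and Profiles

**Optimizer:** An optimizer is a learner for unconstrained problems. A copy of it may be called in some episodes and paused in others. In a call with weights $(\alpha_t,\beta_t)\in[0,1]^2$, the copy chooses $\pi_t$ and receives bandit feedback on $\alpha_t\cdot\text{loss}+\beta_t\cdot\text{cost}$. The weights may depend on the past and on $\pi_t$, but not on the current episode's outcomes.

**Level:** A number $B\ge\sqrt T$ is a *level* of the optimizer on an instance if the following holds. For every adaptive rule that chooses the set $E$ of calls and their weights, and for every fixed $\pi$, with probability at least $1-T^{-2}$,

$$\sum_{t\in E,\ t\le n}\Big[\alpha_t\big(L_t-\ell_t(\pi)\big)+\beta_t\big(G_t-c_t(\pi)\big)\Big]\le B\qquad\text{for all }n\le T.\tag{1}$$

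The level depends on the instance and includes statistical, optimization and approximation error. A *certificate* is a level known in advance.

**Profile:** A *wrapper* is any learner with access to the optimizer. A *profile* is a non-decreasing function $R:(0,\infty)\to(0,\infty]$ with $R(b)\ge\max\{b,\sqrt T\}$. A wrapper *meets $R$ at slack $\rho$* if $\mathfrak R_T\le R(B)$ for every instance with slack $\rho$ and every optimizer with level $B$ on it. We define

$$M_\rho(b)=\min\{T,b/\rho\},\qquad \Lambda_\rho(R)=\int_0^\infty\log^+\frac{M_\rho(b)}{R(b)}\,db .$$

## 3 PROPOSED METHODOLOGY

**Ladder:** A reflected queue $z\in[0,J]$, measured in units of $\sqrt T$, sets the multiplier $w=2^z-1$. Rung $j$ covers $z\in(j-1,j]$ and has its own copy of the optimizer. When the queue leaves a rung, that copy is paused. No copy is ever discarded.

**Tolls:** Using copy $j$ may cost about $2^jB$ regret. We therefore hold the queue below a ceiling $k$, which rises only after the overflow at $k$ exceeds a toll $\tau_k$. This overflow is violation accepted at a multiplier of about $2^k$. It earns about $2^k\tau_k$ negative regret, which pays for the next copy whenever $B\lesssim\tau_k$.

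**Repayment:** If a large slack $\rho_0$ is known, we shorten the ladder. Overflow at the top is then repaid by an extra copy that sees only costs.

> **Algorithm 1 (TOLL).** *Input:* $T$, a known slack $\rho_0\in[0,1]$ (possibly $0$), and tolls $\tau_1,\dots,\tau_{J-1}\ge0$, where $J=\lceil\log\min\{\sqrt T,3/\rho_0\}\rceil$. The ladder is *short* if $3/\rho_0<\sqrt T$.
>
> Start copies $0,\dots,J$. Set $z=0$, $k=1$, $N=0$ and $O_1=\dots=O_J=0$. In each episode $t$:
>
> 1. *Repayment episode.* If the ladder is short and $O_J>\rho_0N$, call copy $0$ with weights $(0,1)$ and increase $N$ by one.
> 2. *Ladder episode.* Otherwise:
>    - Put $z_t=z$, $w_t=2^z-1$ and $j=\max\{1,\lceil z\rceil\}$. Call copy $j$ with weights $2^{-j}(1,w_t)$.
>    - Put $y=z+G_t/\sqrt T$ and $o_t=\sqrt T\,[y-k]^+$.
>    - Update $z\leftarrow\min\{k,[y]^+\}$ and $O_k\leftarrow O_k+o_t$.
>    - If $k<J$ and $O_k>\tau_k$, increase $k$ by one.

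The analysis uses one Lyapunov function for each integer $m\ge1$, with derivative

$$f_m(z)=(2^z-1)\,2^{-\max\{m,\lceil z\rceil\}}.$$

The algorithm does not depend on $m$, so the proofs can choose it according to the unknown slack.

**Lemma 3.1 (Drift).** *For every $m\ge1$ and $n\le T$, summing over ladder episodes,*
$$\sum_{t\le n}f_m(z_t)G_t\ \ge\ \sum_{t\le n}f_m(z_t)\,o_t-\tfrac12\sqrt T .$$

Let $\mathcal E$ be the event that every copy satisfies (1) for both $\pi^\star$ and $\pi^\circ$. It fails with probability at most $2(J+1)/T^2\le1/T$. Put $\widehat R=\sum_t(L_t-\ell_t(\pi^\star))$, so that $\mathfrak R_T=\mathbb E\widehat R$.

**Lemma 3.2 (Toll Accounting).** *Suppose that the instance has slack $\rho_0$ and that $B$ is a level. Put $\tau_0=0$.*

1. *On $\mathcal E$, we have $O_i\le8B+3T2^{-i}$ for every $i\le J$.*
2. *On $\mathcal E$, if $k$ is the final ceiling, then $\widehat R\le2^k(3B-\tau_{k-1}/6)$.*
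3. *We have $\mathfrak V_T\le\sum_{k<J}\tau_k+13B+\sqrt T\log T$.*

By part 3, tolls that are too small never damage the violation bound.

**Why not a single optimizer?** One copy can store negative regret while the multiplier is small and spend it when the multiplier is large. Earlier primal-dual analyses with unknown slack exclude this by requiring small regret on every interval (Castiglioni et al., 2024; Bernasconi et al., 2025; Stradi et al., 2025a). A copy on a high rung only ever sees large multipliers. Ordinary regret against $\pi^\circ$ therefore makes it pull the queue down.

## 4 THE PRICE OF AN UNKNOWN LEVEL

### 4.1 Bounding the Regret and Violation

**Theorem 4.1 (TOLL Bounds).** *Fix $\rho\in[0,1]$ and a profile $R$. Run TOLL with $\rho_0=\rho$ and*
$$\tau_k=18\,\sup\big\{b:\ R(b)\le M_\rho(b)/4,\ \ R(b)\le2^kb<2T\big\},\qquad\sup\emptyset=0 .$$
*In either regime, for every instance with slack $\rho$ and every optimizer with level $B$,*
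$$\mathfrak R_T\le73\,R(B),\qquad \mathfrak V_T\le180\,\Lambda_\rho(R)+13B+\sqrt T\log T .$$

A gate in the style of FIRE converts the Slater-free bound into a bound on strong violation. The gate needs no confidence width.

**Corollary 4.2 (Strong Violation).** *Let $\rho=0$, and let $\hat g_t$ be any estimate of $c_t(\pi_t)$ computed before the trajectory. In Algorithm 1, multiply both the second weight and $G_t$ by $I_t=\mathbf 1\{\hat g_t>0\}$. The regret bound of Theorem 4.1 is unchanged. Its violation bound holds for $\mathfrak V_T^+$ after adding $\mathbb E\sum_t|\hat g_t-c_t(\pi_t)|$.*

### 4.2 Optimality: A Matching Lower Bound

Let $B_0=24\sqrt T\log T$.

**Theorem 4.3 (Lower Bound).** *For every $\rho\in[0,1]$ and profile $R$, there are an adversarial instance with $H=1$ and slack $\rho$, and an optimizer with level $B_0$ on it, such that every wrapper meeting $R$ at slack $\rho$ has*
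$$\mathfrak V_T\ \ge\ \tfrac1{16}\Lambda_\rho(192R)-2\sqrt T\log^2T .$$

The wrapper may read the optimizer's code, play its own policies and use unlimited computation. The violation occurs on an instance where the optimizer is nearly as good as possible. It is caused by the guarantees that the wrapper gives on other instances.

The obstruction is also present in the stochastic regime.

**Proposition 4.4.** *A wrapper that meets $R$ at slack $0$ on stochastic instances has $\mathfrak V_T\ge\Omega(\Lambda_0(4R)/\log T)-\widetilde O(\sqrt T)$ for some stochastic instance and some optimizer with level $\widetilde O(\sqrt T)$ on it.*

### 4.3 Consequences

**Certified wrappers:** Let $R(b)=\bar B$ for $b\le\bar B$ and $R(b)=\infty$ otherwise. Then $\Lambda_0(R)=\bar B\log^+(T/\bar B)$. Hence a loose certificate must be paid for in violation, even when the optimizer does far better than certified.

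For tabular CMDPs, Proposition 3.1 of Anonymous (2026) bounds the regret of `PO-DB` on each prefix, against each fixed policy. The bound is an explicit $\mathrm{poly}(H,|X|,|A|,\log(T/\varepsilon))\sqrt T$, where $X$ and $A$ are the state and action sets. It fails with probability at most $8\varepsilon$ and allows any losses fixed before the current trajectory. A union bound over prefixes and Azuma's inequality turn it into a certificate $\bar B=\widetilde O(\sqrt T)$. Theorem 4.1 then gives $\widetilde O(\sqrt T)$ regret and weak violation in both regimes, without slack, projections or PNR.

**Polynomial dependence on the level:** For $p\ge1$ and $1\le\kappa\le\sqrt T$, let $R(b)=\kappa\sqrt T\max\{1,b/\sqrt T\}^p$. Integration gives

$$\Lambda_0(R)=\frac{p\sqrt T}{\ln2}\Big[\big(\sqrt T/\kappa\big)^{1/p}-1\Big].$$

Suppose that an optimizer with regret $C\sqrt T$, for unknown $C$, is to yield regret $O(C^p\sqrt T)$. Then the optimal violation is $\Theta(T^{1/2+1/(2p)})$. No polynomial dependence on $C$ is compatible with $\widetilde O(\sqrt T)$ violation.

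**The rate $T^{3/4}$:** For $p=1$, regret $\kappa B$ forces violation $\Omega(T/\kappa)-\widetilde O(\sqrt T)$. At $B\approx\sqrt T$, these two bounds cannot both be $o(T^{3/4})$. The analysis of General ICE gives this profile with $\kappa\approx T^{1/4}$, so its violation is optimal for its regret guarantee up to logarithms.

## 5 WHAT DOES SLATER'S CONDITION BUY?

### 5.1 Learning without Tuning

**Theorem 5.1 (Unknown Level and Unknown Slack).** *Run TOLL with $\rho_0=0$ and zero tolls, so that its only input is $T$. For every instance with slack $\rho\ge0$ and every optimizer with level $B$,*
$$\mathfrak R_T\le\frac{17B\log T}{\rho},\qquad \mathfrak V_T\le13B+\sqrt T\log T .$$
*The regret bound also holds for arbitrary tolls.*

This regret is optimal up to the logarithm. Suppose that a wrapper meets $R$ at slack $\rho$ and has violation at most $v$ at level $B_0$, where $v\ge\sqrt T\log^2T$. Then

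$$R(b)\ \ge\ \min\{T,b/\rho\}/768\qquad\text{for all }b>96v .$$

Otherwise, the integrand of $\Lambda_\rho(192R)$ is at least $1$ on $[b/2,b]$, and Theorem 4.3 gives $v\ge b/32-2v$, a contradiction.

The factor $1/\rho$ is usually explained as a bound on the optimal Lagrange multiplier. Here it has a different source: in the instances that force this regret, $\pi^\star$ is also an unconstrained optimum.

### 5.2 Universal Consistency

We now leave the wrapper model. Fix $H\ge2$, a finite action set with $|A|\ge2$, and a standard Borel state space $X$. We consider all measurable stochastic CMDPs that start at a fixed state $x_0$ and then move in $X$. Regret is measured against $\ell^\star=\inf\{\ell(\pi):c(\pi)\le0\}$. A learner, which may know $T$, is *consistent* on an instance if $\limsup_T\mathfrak R_T/T\le0$ and $\mathfrak V_T/T\to0$.

**Theorem 5.2 (Consistency Dichotomy).**

1. *For every $X$, one learner is consistent on all instances with positive slack.*
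2. *A learner consistent on all feasible instances exists if and only if $X$ is countable.*

*The positive results also give $\mathfrak V_T^+=o(T)$. The impossibility holds even with known transitions, known losses and a known feasible policy.*

The failure occurs on a fixed instance that does not depend on $T$. Every learner with sublinear violation on all feasible instances has linear regret on one of them for infinitely many $T$.

## 6 CONCLUSION

Slack and a certificate can each substitute for the other, and $\Lambda_\rho(R)$ gives the cost of having too little of both. Slater-free guarantees with function approximation therefore require a known or learnable bound on the approximation error.

Our lower bounds let the number of actions grow with $T$, so they do not rule out tighter certificates for a given small CMDP. We do not know whether the logarithm in the regret of Theorem 5.1 is necessary. We have also not extended that theorem to strong violation.

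## A MORE RELATED WORKS

**Slater-free algorithms:** TOLL builds on drift-plus-penalty (Neely, 2010), exponential potentials (Sinha & Vaze, 2024), and the geometrically scaled optimizer copies of Anonymous (2026). Aggarwal (2026) also uses a reflected queue with an exponential multiplier that vanishes at zero. Yu et al. (2026a;b) subtract an allowance from the queue to pay for growing primal regret, and our tolls play a similar role. Yu et al. (2026b) obtain $\widetilde O(\sqrt T)$ by PO with full information. Roy & Das (2026) report this rate with bandit feedback and a projection in each episode. The reduction of Sarkar & Sinha (2026) takes its oracle's error bound as an input.

**Adaptivity:** Lattimore (2015) studies regret frontiers in unconstrained bandits. Stradi et al. (2026) adapt to unknown non-stationarity of the constraints under strict feasibility. The geometric stages in Theorem 4.3 follow lower bounds for one-way trading (El-Yaniv et al., 2001) and adversarial knapsacks (Immorlica et al., 2022). The underlying difficulty resembles the non-existence of honest adaptive confidence intervals (Low, 1997).

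**Consistency:** Blanchard et al. (2023) characterize universal consistency for unconstrained contextual bandits. Rahimi et al. (2026) study constrained supervised learning with a Slater margin, and remark that they know of no result showing that the margin is an information-theoretic barrier. Theorem 5.2 gives one for CMDPs. Its topological approach is in the tradition of Dembo & Peres (1994).

## B OMITTED DETAILS FOR SECTION 3

### B.1 Proof of Lemma 3.1

Write $f=f_m$, $F(z)=\int_0^zf$ and $D=\sqrt T$. Between integers $f'\le\ln2<1$, and all jumps of $f$ are downward. Thus $f(z)-z$ is non-increasing. This gives $0\le f(z)\le z$ and, for all $z,z'\ge0$,

$$F(z')-F(z)\le f(z)(z'-z)+\tfrac12(z'-z)^2 .$$

Consider a ladder episode that moves the queue from $z$ to $z'$. With $u=D[-y]^+$, we have $G_t=D(z'-z)+o_t-u$. Hence

$$f(z)G_t\ \ge\ D\big(F(z')-F(z)\big)+f(z)o_t-\Big[\tfrac D2(z'-z)^2+zu\Big].$$

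If $u=0$, the bracket is at most $1/(2D)$, because $|z'-z|\le1/D$. If $u>0$, then $z'=0$ and $u\le1-Dz$, so the bracket is at most $z-Dz^2/2\le1/(2D)$. Summing and using $F\ge0=F(0)$ proves the lemma. ∎

### B.2 Proof of Lemma 3.2

We work on $\mathcal E$. Let $r_t=L_t-\ell_t(\pi^\star)$, and let $E_j$ be the set of calls to copy $j$. Fix $1\le j\le m$. We apply (1) with $\pi^\star$, use $c_t(\pi^\star)\le0$, and multiply by $2^{j-m}$ to get

$$\sum_{t\in E_j,\ t\le n}\big[2^{-m}r_t+f_m(z_t)G_t\big]\le2^{j-m}B.\tag{2}$$

Suppose that the first $n$ episodes are played with ceilings at most $m$, so that $f_m(z_t)=2^{-m}w_t$. If $o_t>0$ at ceiling $i$, then $z_t>i-1/4$, and so $w_t\ge2^i(2^{-1/4}-1/2)\ge2^i/3$. We sum (2) over $j$, apply Lemma 3.1 and use $B\ge\sqrt T$. With the overflows evaluated after episode $n$,

$$\sum_{\text{ladder }t\le n}r_t+\frac13\sum_{i\le m}2^iO_i\ \le\ \frac52\,2^mB.\tag{3}$$

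*Part 1.* If no episode is played at ceiling $i$, then $O_i=0$. Otherwise, we apply (3) with $m=i$ at the last such episode and use $\sum r_t\ge-T$.

*Part 2.* We apply (3) with $m=k$ and $n=T$. Repayment episodes occur only when $k=J$ and $2^J\ge3/\rho_0$. They add at most $N\le O_J/\rho_0+1\le2^JO_J/3+1$ to the regret. The term $i=J$ in (3) absorbs all of this except $1\le2^kB/2$. Finally, $O_{k-1}>\tau_{k-1}$ if $k\ge2$.

*Part 3.* The queue update gives $\sum_{\text{ladder}}G_t\le J\sqrt T+\sum_iO_i$, and $O_i\le\tau_i+1$ for $i<J$. If the ladder is not short, part 1 gives $O_J\le11B$. If it is short, then $O_J\le\rho_0N+1$ at all times, and (1) for copy $0$ and $\pi^\circ$ gives $\sum_{t\in E_0}G_t\le B-\rho_0N$. In both cases,

$$\sum_tG_t\le\sum_{k<J}\tau_k+11B+J\sqrt T+J.\tag{4}$$

The failure of $\mathcal E$ adds at most $1$ in expectation. Also, $\mathbb E|\sum_t(G_t-c_t(\pi_t))|\le\sqrt T$ by the orthogonality of martingale increments. The claim follows from $J\le\log T$ and $J+1\le\sqrt T\le B$. ∎

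## C OMITTED DETAILS FOR SECTION 4

Throughout, $M=M_\rho$. Note that $M(x)\ge M(b)/2$ for $x\in[b/2,b]$.

### C.1 Proof of Theorem 4.1

**Regret:** We work on $\mathcal E$, and let $k$ be the final ceiling. Since $2^J\le6/\rho$, Lemma 3.2(2) and the trivial bound $\widehat R\le T$ give $\widehat R\le18M(B)$. If $R(B)>M(B)/4$, then $\widehat R\le72R(B)$.

Now let $R(B)\le M(B)/4$, so that $B\le R(B)\le T/4$. There are three cases.

- If $k=1$ or $2^{k-1}B<R(B)$, then $\widehat R\le3\cdot2^kB\le6R(B)$.
- If $k\ge2$ and $R(B)\le2^{k-1}B<2T$, then $\tau_{k-1}\ge18B$, and so $\widehat R\le0$.
- If $2^{k-1}B\ge2T$, then some $1\le i<k$ has $T\le2^iB<2T$. Thus $\tau_i\ge18B$, whereas $O_i\le11B$ by Lemma 3.2(1). The ceiling could not have passed $i$, so this case does not occur.

Adding $1$ for the failure of $\mathcal E$ gives $\mathfrak R_T\le73R(B)$.

**Violation:** For $k<J$, define

$$\mathcal X_k=\big\{x:\ R(x)\le M(x)/2,\ \ R(x)/2\le2^kx\le3M(x)\big\}.$$

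If $b$ belongs to the set defining $\tau_k$, then $[b/2,b]\subseteq\mathcal X_k$. This follows from the monotonicity of $R$ and from $2^k<3/\rho$. Hence $\tau_k\le36|\mathcal X_k|$, where $|\cdot|$ is Lebesgue measure.

A point $x$ with $M(x)/R(x)\ge2$ lies in at most $1+\log(6M(x)/R(x))\le5\log(M(x)/R(x))$ of these sets. Other points lie in none. Therefore $\sum_k\tau_k\le180\Lambda_\rho(R)$, and Lemma 3.2(3) completes the proof. ∎

### C.2 Proof of Corollary 4.2

For $\rho=0$, the regret bound and (4) use only (1), $|G_t|\le1$ and $c_t(\pi^\star)\le0$. All three persist when $(G_t,c_t)$ is replaced by $(I_tG_t,I_tc_t)$. Since $I_t$ is fixed before the trajectory, $\mathbb E\sum_tI_tG_t=\mathbb E\sum_tI_tc_t(\pi_t)$. Finally, checking the possible signs gives

$$[c_t(\pi_t)]^+\le I_tc_t(\pi_t)+|\hat g_t-c_t(\pi_t)|.\qquad∎$$

### C.3 Proof of Theorem 4.3

**Scales:** For each integer $s$, let $n_s=4^s$ and

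$$\mathcal B_s=\{b\ge2B_0:\ 12R(b)\le n_s\le M(b)/4\}.$$

Let $\mathcal S$ be the set of $s$ with $\mathcal B_s\ne\emptyset$. For $s\in\mathcal S$, choose $b_s\in\mathcal B_s$ with $b_s\ge\sup\mathcal B_s-2B_0\ge|\mathcal B_s|$. Each $b\ge2B_0$ belongs to at least $\frac12\log^+(M(b)/(192R(b)))$ of these sets. The integrand of $\Lambda_\rho$ is at most $\frac12\log T$. Therefore

$$\sum_{s\in\mathcal S}b_s\ \ge\ \tfrac12\big[\Lambda_\rho(192R)-B_0\log T\big].\tag{5}$$

If $\mathcal S$ is empty, the claimed bound is negative and there is nothing to prove. We note that $b_s\le n_s$, $\rho n_s\le b_s/4$ and $\sum_sn_s\le T/3$.

**Instances:** The *visible* actions are $a^\circ$, $a'$, and $a_s$ for $s\in\mathcal S$. There are also $T^2$ *decoys*. Outcomes are deterministic (loss, cost) pairs. The instance $\nu$ has one stage of $n_s$ episodes for each $s\in\mathcal S$, in increasing order, followed by idle episodes.

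- In stage $s$, the action $a_s$ gives $(0,\,b_s/(2n_s))$. Every other action gives $(1,-\rho)$.
- In an idle episode, $a^\circ$ gives $(1,-\rho)$. Every other action gives $(0,0)$.

The instance $\nu_s$ follows $\nu$ through stage $s$ and is idle afterwards. The instance $\nu_{s,i}$ equals $\nu_s$, except that decoy $i$ gives $(0,0)$ during stage $s$. All these instances have slack $\rho$, witnessed by $a^\circ$.

**Optimizer:** We run Exp3.P on the $K\le\log T$ visible actions. Against an adaptive adversary with losses in $[0,1]$, its realized regret is at most $5.15\sqrt{TK\ln(K/\delta)}$ with probability at least $1-\delta$ (Bubeck & Cesa-Bianchi, 2012, Theorem 3.2). This covers all prefixes at once, because the adversary can switch to zero losses as soon as the bound is exceeded.

Our weighted losses have range $3$. With $\delta=T^{-2}$, inequality (1) therefore holds with $B_0$ for all visible actions simultaneously. Unmodified decoys duplicate $a'$, so $B_0$ is a level on $\nu$. In $\nu_{s,i}$, decoy $i$ differs from $a_s$ only by a total cost of $b_s/2$. Hence $b_s\ge B_0+b_s/2$ is a level on $\nu_{s,i}$.

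**The wrapper must take each risk:** The optimizer is the same in all instances, so the wrapper is one fixed learner. Let $x_s$ be its expected number of plays of $a_s$ during stage $s$. This number is the same under $\nu$ and $\nu_s$. Let $y_s$ be its expected number of idle plays of $a^\circ$ under $\nu_s$. Its expected loss under $\nu_s$ is at least $n_s-x_s+y_s$.

Under $\nu_s$, some decoy $i$ is ever played with probability at most $1/T$. The runs on $\nu_s$ and $\nu_{s,i}$ coincide until then, so their expected losses differ by at most $1$. In $\nu_{s,i}$, decoy $i$ is feasible and has total loss $\sum_{s'<s}n_{s'}\le n_s/3$. The regret guarantee on $\nu_{s,i}$ now gives

$$n_s-x_s+y_s\ \le\ n_s/3+R(b_s)+1\ \le\ n_s/2 .$$

In particular, $x_s\ge n_s/2$.

**Violation:** With $S=\max\mathcal S$, we have $\nu=\nu_S$. On this instance,

$$\mathfrak V_T\ \ge\ \sum_{s}\Big[\frac{x_sb_s}{2n_s}-\rho(n_s-x_s)\Big]-\rho y_S\ \ge\ \sum_s\Big[\frac{b_s}4-\frac{\rho n_s}2\Big]\ \ge\ \frac18\sum_sb_s .$$

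Combining this with (5) proves the theorem. ∎

### C.4 Proof of Proposition 4.4

We combine the safe/risky construction of Anonymous (2026, Theorem 4.4) with the change of measure of Auer et al. (2002). Fix $1\le K\le T$ and $\epsilon=\sqrt{K/(8T)}$. A safe action gives $(1,0)$. Each of $K$ risky actions has loss $0$ and a cost in $\{\pm1\}$. Under $\mu_0$, every risky cost has mean $\epsilon$. The instance $\mu_i$ changes the mean of risky action $i$ to $0$.

Suppose that the regret is at most $T/4$ on each $\mu_i$ with $i\ge1$. The number $Z$ of risky plays then has $\mathbb E_iZ\ge3T/4$. Some risky action $i$ is played at most $T/K$ times in expectation under $\mu_0$. The two transcript laws satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le(T/K)\epsilon^2=1/8$. Pinsker's inequality gives $\mathbb E_0Z\ge T/2$, so $\mathfrak V_T\ge\epsilon T/2$ on $\mu_0$.

As the optimizer, take Exp3.P on the safe action and the first risky action. By its regret bound and Azuma's inequality, it has a level $B_1=O(\sqrt{T\log T})$ on $\mu_0$ and level $B_1+\epsilon T$ on each $\mu_i$.

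Let $b\ge B_1+\sqrt T$ satisfy $R(b)\le T/4$, and choose $K=\lfloor8(b-B_1)^2/T\rfloor$. Then $(b-B_1)/2\le\epsilon T\le b-B_1$. The regret hypothesis above therefore holds, and $\mathfrak V_T\ge(b-B_1)/4$. The claim follows from $\Lambda_0(4R)\le\frac12\log T\cdot\sup\{b:R(b)\le T/4\}$. ∎

## D OMITTED DETAILS FOR SECTION 5

### D.1 Proof of Theorem 5.1

The violation bound is Lemma 3.2(3). For the regret, let $\rho>0$, let $\pi^\circ$ witness this slack, and work on $\mathcal E$. There are no repayment episodes. Put $m=\lceil\log(8/\rho)\rceil\ge3$.

For $j>m$ and $t\in E_j$, the second weight is $\beta_t=f_m(z_t)\ge1/4$. The summand of (1) for $\pi^\circ$ is therefore at least

$$-2^{-j}+f_m(z_t)G_t+\rho/4\ \ge\ 2^{-m}+f_m(z_t)G_t\ \ge\ 2^{-m}r_t+f_m(z_t)G_t .$$

Thus the left side of (2) is at most $B$ for every $j>m$. We add these inequalities to (2) for $j\le m$ and apply Lemma 3.1:

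$$2^{-m}\widehat R\ \le\ \big(\tfrac52+[J-m]^+\big)B\ \le\ B\log T .$$

Since $2^m\le16/\rho$, adding $1$ for the failure of $\mathcal E$ proves the bound. The tolls played no role. ∎

### D.2 Proof of Theorem 5.2

**A common learner:** Let $\Pi_T$ contain at most $T^{1/4}$ policies. Play each of them, and the uniform policy, for $\lceil\sqrt T\rceil$ episodes. By Hoeffding's inequality, with probability tending to one, all the empirical means used below are within $\epsilon_T=T^{-1/8}$ of their expectations. We work on this event.

Given a tolerance $\theta_T\ge0$, commit to the policy of least empirical loss among those with empirical cost at most $\theta_T+\epsilon_T$. If there is none, commit to any policy. This learner is consistent, with $\mathfrak V_T^+=o(T)$, provided that $\theta_T\to0$ and that $\Pi_T$ eventually contains a policy with $c\le\theta_T$ and $\ell\le\ell^\star+o(1)$.

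**Positive slack:** Fix a countable algebra that generates the Borel sets of $X$. Let $\mathcal D$ be the countable family of policies that have constant rational action probabilities on the cells of some finite partition from this algebra. Every policy $\pi$ is approximated by members of $\mathcal D$ in $L^1$ of its own state laws. By coupling the actions step by step, its loss and cost are approximated too.

Mix a nearly optimal feasible policy with a small weight on $\pi^\circ$. The mixture is nearly optimal and strictly feasible. Its state-action laws are those of a Markov policy, obtained by conditioning the action on the state. Hence $\mathcal D$ contains strictly feasible policies with loss arbitrarily close to $\ell^\star$. We take $\theta_T=0$ and let $\Pi_T$ be the first $\lfloor T^{1/4}\rfloor$ members of $\mathcal D$.

**Countable state spaces:** Let $X_n$ consist of $x_0$ and the first $n$ states. Let $\Pi_T$ be the policies whose probabilities are multiples of $1/n$ on $X_n$ and that play a fixed action elsewhere. Here $n=n_T\to\infty$ slowly enough that $|\Pi_T|\le T^{1/4}$ for large $T$.

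Let $u_n$ be the probability that the uniform policy leaves $X_n$, so that $u_n\to0$. Let $\hat u$ be its estimate. Every policy leaves $X_n$ with probability at most $|A|^Hu_n$. By rounding and coupling, the trajectory law of any policy is within total variation $|A|^Hu_n+H|A|/n$ of that of a member of $\Pi_T$. Their losses and costs thus differ by at most

$$\theta_T=2|A|^H(\hat u+\epsilon_T)+2H|A|/n .$$

This tolerance is observable and tends to zero, as required.

**Uncountable state spaces:** By the Borel isomorphism theorem, we may take $X=[0,1]$. We use two actions. Any further actions duplicate action $0$, and steps after the second have no loss or cost.

Let $\mathcal K=\{\eta\in L^\infty[0,1]:0\le\eta\le1\}$, which is compact and metrizable in the weak-* topology. Each $\eta\in\mathcal K$ defines an instance.

- At $x_0$, action $0$ gives $(1,0)$ and moves to state $0$, where nothing more is charged.
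- At $x_0$, action $1$ gives $(0,0)$ and moves to a uniform $x\in(0,1]$. A label $Y\sim\mathrm{Bernoulli}(\eta(x))$ is then drawn, and action $a$ gives $(0,\mathbf 1\{a\ne Y\})$.

Choosing action $0$ at $x_0$ is always feasible. Put $\gamma(\eta)=\int\min\{\eta,1-\eta\}$. For a given learner, let $p_T(\eta)$ be the expected fraction of episodes that start with action $0$. Then

$$\mathfrak V_T\ge\frac{T(1-p_T(\eta))\,\gamma(\eta)}H,\qquad\text{and}\qquad \mathfrak R_T=\frac{T\,p_T(\eta)}H\ \text{ if }\gamma(\eta)=0.\tag{6}$$

*Each $p_T$ is continuous.* Drawing all $T$ state-label pairs in advance, we can write

$$p_T(\eta)=\sum_{y\in\{0,1\}^T}\int_{[0,1]^T}\phi_y(x)\prod_{t}\eta(x_t)^{y_t}\big(1-\eta(x_t)\big)^{1-y_t}dx,$$

where the functions $\phi_y\in[0,1]$ depend only on the learner. Each integral is weak-* continuous when $\phi_y$ is a product of functions of one variable. Linear combinations of such products are dense in $L^1$, and the resulting approximation of the integral is uniform in $\eta$.

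*Each set $\{\gamma<1/n\}$ is open and dense.* We have $\gamma(\eta)=\inf_S\big[\int_S(1-\eta)+\int_{S^c}\eta\big]$, where $S$ ranges over Borel sets. Thus $\gamma$ is upper semicontinuous, which gives openness. For density, cut $[0,1]$ into equal intervals and replace $\eta$ on each by an indicator with the same integral. These functions have $\gamma=0$, and they converge weak-* to $\eta$ as the intervals shrink.

Now suppose that the learner has $\mathfrak V_T=o(T)$ on every instance. By (6), $p_T(\eta)\to1$ whenever $\gamma(\eta)>0$. Such $\eta$ are dense, as mixing with the constant $1/2$ shows. Hence each open set $U_n=\bigcup_{T\ge n}\{p_T>1/2\}$ is dense.

By Baire's theorem, some $\eta$ belongs to $U_n\cap\{\gamma<1/n\}$ for every $n$. For this fixed instance, $\gamma(\eta)=0$, and (6) gives $\mathfrak R_T>T/(2H)$ for infinitely many $T$. ∎
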